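\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum Communication Lower Bounds for Distributed\\
Convex Optimization with Data Partitioned on Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

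\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Zhang showed that strongly convex optimization with data
partitioned on features takes $\Omega(\sqrt\kappa\log(1/\epsilon))$
communication rounds, provided that the iterates obey a span rule. We prove
this bound for arbitrary quantum protocols with unlimited shared entanglement.
For $d\times d$ ridge regression, no $R$-round protocol that sends at most
$cd^2/(R^4\log 2R)$ qubits improves on the rate
$((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2R}$. Both the rate and the exponent of $d$
are optimal. We also show that typical data are hard. For matrices with i.i.d.\
centered entries of finite fourth moment, we compute the exact limiting error of
the best $R$-round quantum protocol with subquadratic communication. A classical
algorithm with one ReduceAll per round attains it.
\end{abstract}

\section{Introduction}
We ask how many rounds of communication $m$ machines need in order to solve
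\begin{equation}\label{eq:f}
 \min_{w\in\R^d} f(w),\qquad
 f(w)=\frac1{2n}\|Aw-y\|^2+\frac\lambda2\|w\|^2,
\end{equation}
when the labels $y\in\R^n$ are public and the columns of $A\in\R^{n\times d}$
are divided among the machines. A lower bound for \eqref{eq:f} applies to every
class of empirical risk minimization problems that contains it.

Chen, Luo and Zhang \cite[Theorem 2]{CLZ} proved that
$\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed for accuracy $\epsilon$
at condition number $\kappa$. Their algorithms exchange $\tilde O(n+d)$ bits per
round, and each new iterate must lie in a span of earlier iterates, partial
gradients and Hessian--vector products. The proof depends on this rule, because
the hard function is one fixed quadratic whose minimizer an unrestricted
algorithm could write down.

It is natural to ask whether the bound is a property of communication itself.
Quantum protocols are a demanding test. They can encode a $d$-dimensional
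direction in $\log_2 d$ qubits, and they save exponentially in communication on
some regression and learning tasks \cite{MS,Gilboa}. Moreover, the basic tool of
classical lower bounds, conditioning on the transcript, is not available for
them. We show that the bound holds nonetheless. Our contributions are the
following.

\begin{itemize}
\item We prove the $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound, with the optimal
geometric rate, for all entanglement-assisted quantum protocols. The
communication may be quadratic in the dimension, and the dimension need only be
polynomial in the number of rounds (Theorem~\ref{thm:main}).
\item We obtain the $\Omega(\sqrt{L/\epsilon}\,\|w^*\|)$ bound for $L$-smooth
convex functions in the same generality (Corollary~\ref{cor:convex}).
\item For i.i.d.\ data we find the exact optimal error for each number of rounds
and each partition. It does not depend on the distribution of the entries, and
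quantum resources do not lower it (Theorem~\ref{thm:iid}).
\end{itemize}

\noindent\textbf{Related Work}\quad
The closest results are \cite{CLZ} and its predecessor for sample partitions, by
Arjevani and Shamir \cite{AS}. Both adapt Nesterov's chain \cite{Nes}, as we do.
The multi-round bounds of \cite{AS} restrict the updates, while its
unconditional quadratic bound concerns one round. Span assumptions remain in use
in recent work \cite{LRS,KAK}. Unconditional classical bounds on the number of
bits appear in \cite{TL,KA,VWW,Ghadiri} and, for feature partitions, in
\cite{CZ}. They do not give a $\sqrt\kappa$ bound on rounds.

Montanaro and Shao \cite{MS} prove quantum lower bounds for preparing a
regression solution as a state. These depend on the condition number, but count
qubits rather than rounds. Quantum round lower bounds are known for pointer
chasing \cite{KNTZ,JRS} and for layered learning models \cite{Gilboa}. They
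apply up to about linear communication, which a single round of \cite{CLZ}
already uses. To our knowledge, the accelerated round bound was not known for
quantum protocols with that bandwidth.

Several ideas in our proofs are borrowed. Lemma~\ref{lem:steer} is a form of the
substate argument of Jain, Radhakrishnan and Sen \cite{JRS}, and uses a filter
of Datta and Renner \cite{DR}. Removing quantum side information by taking
moments of a test operator comes from work on quantum advice
\cite{CGLQ,Liu,HJL}. Our new ingredient is the bound on these moments in
Lemma~\ref{lem:test}, which makes the leakage of information grow only
additively from round to round. For i.i.d.\ data we use color coding \cite{AYZ}
and path expansions familiar from approximate message passing \cite{BLM,JP}. The
matching algorithm is a relative of column-wise message passing \cite{MLB}.
Optimality of message passing for estimation, among first order methods, was
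shown in \cite{CMW}.

\section{Notations and Preliminaries}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$
the Frobenius norm. For a random vector, $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$, and
$o_P(1)$ is a term whose norm tends to zero in probability. Logarithms are
natural, and inverses of singular matrices are pseudoinverses. Machine $j$ holds
the columns $A_j$ indexed by $\cS_j\subseteq[d]$, where $|\cS_j|=d_j$, and
$w^{[j]}$ is the corresponding part of $w$. We put
\[
 X=A/\sqrt n,\quad X_j=A_j/\sqrt n,\quad b=y/\sqrt n,\quad
 w^*=\arg\min f,\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
We use the following standard facts.
\begin{enumerate}
\item \textbf{Concentration.} If $z$ is uniform on the unit sphere of $\R^N$ and
$\|x\|\le1$, then $\Pr[|\ip xz|>s]\le2e^{-Ns^2/2}$ \cite{Ball}. An $N\times N$
standard Gaussian matrix satisfies $\Pr[\|G\|>2\sqrt N+s]\le e^{-s^2/2}$
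\cite{DS}. If the entries of $A$ are i.i.d.\ from a fixed law with mean $0$,
variance $1$ and finite fourth moment, and $d/n\to\alpha>0$, then
$\|X\|\to1+\sqrt\alpha$ in probability \cite{YBK}.

\item \textbf{The orthogonal group} \cite{GW}. Let $2t\le N-2$. Each partition
$\nu$ with at most $t$ parts labels an irreducible unitary representation
$(\pi_\nu,V_\nu)$ of $\Orth(N)$, which is self-dual. The space of polynomials of
degree at most $D$ on $(\R^N)^t$ contains only such representations, with
$|\nu|\le D$. The restriction of $\pi_\nu$ to $\Orth(N-1)$ is the
multiplicity-free sum of the irreducible representations labeled by the $\mu$
with $\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\nu_t\ge\mu_t\ge0$.

\item \textbf{Adding qubits.} If $\rho'$ is obtained from a density matrix
$\rho$ by tracing out $s$ qubits, then $\rho\preceq4^s\,\rho'\otimes(I/2^s)$.
Indeed, $\rho'\otimes(I/2^s)$ is the average of $4^s$ Pauli conjugates of
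$\rho$, one of which is $\rho$.
\end{enumerate}

\section{Definitions and Framework}
We first describe the protocols to which the lower bounds apply, and then the
random data model and the algorithm that is optimal for it.

\subsection{Quantum Protocol Family}
\begin{definition}[the family $\cQ(R,C)$]
Before receiving the data, the machines share classical randomness and an
arbitrary pure state on finitely many qubits. Each of $R$ rounds has two phases.
\begin{enumerate}
\item \textbf{Computation phase.} Each machine applies a unitary to the qubits
it holds.
\item \textbf{Communication phase.} The machines simultaneously pass qubits to
one another, following a schedule fixed in advance. At most $C$ qubits are sent
over all rounds.
\end{enumerate}
Finally, machine $j$ performs a measurement with outcome
$\hat w^{[j]}\in\R^{d_j}$. Its unitaries and its measurement are arbitrary
measurable functions of $A_j$, $y$ and the shared randomness.
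\end{definition}

Three comments clarify the scope of this definition.
\begin{itemize}
\item Memory, computation and entanglement are free. Intermediate measurements
can be deferred, so classical randomized protocols are included. Messages of
variable length can be padded at the cost of a factor $O(m^2R)$ in $C$.
\item A broadcast or ReduceAll takes one round. An algorithm of \cite{CLZ}, run
with the $\tilde O(n+d)$-bit messages specified there, is therefore a protocol
in our sense with a constant factor more rounds.
\item Each machine outputs only its own coordinates, as in \cite{CLZ}. No
machine has to learn all of $\hat w$.
\end{itemize}

\subsection{Random Data and a Classical Algorithm}\label{sec:alg}
In the \emph{i.i.d.\ model}, the entries of $A$ are independent copies of a
variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^4<\infty$. The labels are
deterministic, with $\|y\|^2=n$. We fix $\xi,m,\lambda>0$ and $R$, and let
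$n\to\infty$ with $d_j/n\to\beta_j\in(0,\infty)$. Put $\alpha=\sum_j\beta_j$.

Let $x_{j,-1}=0$. For $r\ge0$ define $g_{j,r}$ and the positive numbers
$x_{j,r}$ and $x_\infty$ by
\begin{equation}\label{eq:rec}
 g_{j,r}=1+\sum_{i\ne j}\beta_ix_{i,r-1},\qquad
 \lambda x_{j,r}+\frac{x_{j,r}}{g_{j,r}+\beta_jx_{j,r}}=1,\qquad
 \lambda x_\infty+\frac{x_\infty}{1+\alpha x_\infty}=1 .
\end{equation}
The left sides of the last two equations increase from $0$ to $\infty$, so the
solutions are unique.

In the algorithm, machine $j$ starts from $h_{j,0}=b/(1+\sum_i\beta_ix_{i,R})$.
For $r=0,\dots,R$ it takes $x=x_{j,R-r}$ and $g=g_{j,R-r}$, and computes
\begin{equation}\label{eq:alg}
 w_{j,r}=(g+\beta_jx)(X_j^TX_j+\lambda gI)^{-1}X_j^Th_{j,r},\qquad
 o_{j,r}=\frac{\beta_jx\,h_{j,r}-X_jw_{j,r}}{g}.
\end{equation}
If $r<R$, one ReduceAll gives it $h_{j,r+1}=\sum_{i\ne j}o_{i,r}$. Transmitted
coordinates are rounded to multiples of $1/n$ in $[-n,n]$, so each takes
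$O(\log n)$ bits. The output $w^R$ has $j$-th part $\sum_{r=0}^Rw_{j,r}$.

\section{Main Results}
We begin with the worst-case bound. Its constants do not depend on the number of
machines.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
$L>\lambda>0$, $\kappa=L/\lambda$, $R\ge0$, $K=R+1$ and $\bar d=\min\{n,d\}$.
Suppose that no machine holds more than $2d/3$ features, and that
\begin{equation}\label{eq:budget}
 \bar d\ge\frac{K^2\log 2K}{c},\qquad C\le\frac{c\,\bar d^{\,2}}{K^4\log 2K}.
\end{equation}
For every protocol in $\cQ(R,C)$ there is an $L$-smooth, $\lambda$-strongly
convex instance of \eqref{eq:f}, with any prescribed value of $\|w^*\|>0$, on
which
\[
 f(\hat w)-f(w^*)\ \ge\ \frac38\,\lambda\,q^{2(R+1)}\|w^*\|^2
\]
with probability at least $9/10$. Hence reaching accuracy $\epsilon$ with
probability above $1/10$ requires
\[
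 R+1\ \ge\ \frac{\sqrt\kappa-1}{4}\log\frac{3\lambda\|w^*\|^2}{8\epsilon}.
\]
\end{theorem}

Choosing $\sqrt\kappa=2K+1$ gives $q^{2K}\ge e^{-2}$, and so extends
\cite[Theorem 3]{CLZ} as well.

\begin{corollary}\label{cor:convex}
Under the same conditions on the partition, $\bar d$ and $C$, every protocol in
$\cQ(R,C)$ has an $L$-smooth convex instance, with prescribed $\|w^*\|>0$, on
which its error is at least $L\|w^*\|^2/(20(2R+3)^2)$ with probability at least
$9/10$.
\end{corollary}

Theorem~\ref{thm:main} is sharp in two respects. Chebyshev iteration uses one
ReduceAll per step and has error at most $2Lq^{2R}\|w^*\|^2$, so the rate $q^2$
cannot be raised. For $n=d$ and fixed $m,\kappa,\epsilon$, one round of
$\tilde O(d^2)$ bits suffices to exchange the rounded data, so the exponent of
$\bar d$ cannot be raised either. For fixed $m$ and $n\asymp d$, a bandwidth of
$\tilde O(n+d)$ qubits per round satisfies \eqref{eq:budget} once $d$ exceeds
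$K^5$ by logarithmic factors.

Our second theorem replaces the specially built instance by typical data.

\begin{theorem}\label{thm:iid}
In the i.i.d.\ model, let
\[
 E_R=\frac1{2(1+\sum_j\beta_jx_{j,R})}-\frac1{2(1+\alpha x_\infty)}.
\]
The classical algorithm \eqref{eq:alg} satisfies $f(w^R)-f(w^*)=E_R+o_P(1)$.
Every sequence of protocols in $\cQ(R,C)$ with $C=o(nd)$ satisfies
\[
 f(\hat w)-f(w^*)\ \ge\ E_R+\frac\lambda4\|\hat w-w^R\|^2-o_P(1).
\]
\end{theorem}

Thus a quantum protocol can match \eqref{eq:alg} only by returning essentially
the same vector. For square data the bound again has the accelerated form.

\begin{corollary}\label{cor:iid}
Let $m\ge2$ and $\beta_j=1/m$ for all $j$. Put $\kappa=1+4/\lambda$, so that the
condition number of $f$ is at most $\kappa+o_P(1)$. Then $\|w^*\|^2$ tends in
probability to $q^2/(1-q^2)$, and
\[
 E_R\ge\frac\lambda2\cdot\frac{q^2}{1-q^2}\,\theta_m^{R+1},\qquad
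 \lim_{R\to\infty}\frac{E_{R+1}}{E_R}=\theta_m,\qquad
 \theta_m:=\frac{(m-1)q^2}{m-q^2}\in[q^4,q^2).
\]
\end{corollary}

\section{Proof of Main Results}
Both theorems rest on Lemma~\ref{lem:chain}, which is proved in the first
subsection.

\subsection{Proof of Theorem~\ref{thm:main}}
We insert independent random rotations between the links of Nesterov's chain. The
last block of the minimizer is then a product of $K$ rotations applied to a
known vector. We show that $K-1$ rounds do not suffice to predict its direction.

Split the machines into two groups, each holding at least $d/3$ features. This
is possible because no machine holds more than $2d/3$. Treat each group as one
machine. Let $N=\lfloor\bar d/(3K)\rfloor$, and choose disjoint blocks of
variables $w_0,\dots,w_K\in\R^N$ owned alternately by the two groups. Put
$\omega=(L-\lambda)/4=\lambda q/(1-q)^2$. For a fixed unit vector $z_0$ and
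$U_1,\dots,U_K\in\Orth(N)$, define
\begin{equation}\label{eq:hard}
 f(w)=\frac\omega2\Big(\|w_0-z_0\|^2+\sum_{r=1}^K\|w_r-U_rw_{r-1}\|^2
      +(1-q)\|w_K\|^2\Big)+\frac\lambda2\|w\|^2 .
\end{equation}
This has the form \eqref{eq:f}, with $(K+2)N\le n$ nonzero rows and labels that
do not depend on the rotations. The matrix $U_r$ occurs only in the columns of
$w_{r-1}$. The Hessian lies between $\lambda I$ and $(\lambda+4\omega)I=LI$.
Since $\omega(2-q-q^{-1})+\lambda=0$, the gradient vanishes at
\begin{equation}\label{eq:opt}
 w_r^*=q^{r+1}U_r\cdots U_1z_0\qquad(0\le r\le K),
\end{equation}
with all other coordinates zero.

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0>0$ such that the following holds. Let
$j_1,\dots,j_{K+1}$ be machines with $j_r\ne j_{r+1}$. Let $U_1,\dots,U_K$ be
independent Haar matrices in $\Orth(N)$, and give $U_r$ to machine $j_r$. After
$K-1$ rounds and $C$ qubits of communication, machine $j_{K+1}$ outputs $\hat z$
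with $\|\hat z\|\le1$. For $0<\gamma\le1$ put $B=\gamma^2N/K$ and
$\ell=\log(2K/\gamma)$. If $B\ge\ell/c_0$ and $C\le c_0B^2/\ell$, then for every
fixed unit vector $z_0$,
\[
 \E\,|\ip{\hat z}{U_K\cdots U_1z_0}|\le\gamma .
\]
\end{lemma}

We prepare the proof with three lemmas. Let $k=KN$. For unit vectors $v,z$
define
\[
 M(v,z)=\frac{(1+\ip vz)^k}{\E_{z'}(1+\ip v{z'})^k}.
\]
Expectations with a unit vector as subscript are over the uniform measure. The
kernel $M$ is symmetric, and $M(v,\cdot)$ is a probability density. Under this
density $(1+\ip vz)/2$ has the law
$\mathrm{Beta}(k+\frac{N-1}2,\frac{N-1}2)$. By rotational symmetry about $v$,
\begin{equation}\label{eq:mean}
 \E_z[M(v,z)z]=\frac{k}{k+N-1}\,v .
\end{equation}
Fix an integer $t$ with $1\le t\le(N-2)/2$, to be chosen later, and set
\[
 \Lambda=4^{C/t}(15k/t)^{3t}.
\]
The first lemma says that $C$ qubits of information about $U$ raise the
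probability of passing a test about a noisy copy of $Uu$, for random $u$, by a
factor of at most $\Lambda$.

\begin{lemma}\label{lem:test}
Let $\rho_U$ and $\tau$ be density matrices on a finite-dimensional space $\cH$,
with $\rho_U\preceq4^C\tau$ for all $U\in\Orth(N)$. Let $T_{u,z}\succeq0$ be
operators on $\cH$ with $\E_zT_{u,z}\preceq\eta I$ for every unit vector $u$.
Assume both families are measurable. Then, for Haar $U$,
\[
 \E_U\E_u\E_z\big[M(Uu,z)\tr(\rho_UT_{u,z})\big]\le\Lambda\eta .
\]
\end{lemma}

\begin{proof}
Put $\tilde T_u(v)=\E_z[M(v,z)T_{u,z}]$ and $Q(U)=\E_u\tilde T_u(Uu)$. We must
bound $\E\tr(\rho_UQ(U))$. The operator $\tilde T_u(v)\succeq0$ is a polynomial
of degree at most $k$ in $v$, and $\E_v\tilde T_u(v)\preceq\eta I$.

Let $\cY$ be the set of partitions with at most $t$ parts and size at most $tk$.
For $\nu\in\cY$, the $t$ integers $\nu_i+t-i$ are distinct and nonnegative, with
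sum at most $tk+t(t-1)/2$. As $t\le k$,
\[
 |\cY|\le\frac1{t!}\binom{tk+t(t+1)/2}{t}\le\frac{(2tk)^t}{(t!)^2}
 \le(15k/t)^t .
\]
Let $\cP\subset L^2(\Orth(N))$ be spanned by the matrix coefficients of the
$\pi_\nu$ with $\nu\in\cY$. We claim that
\begin{equation}\label{eq:compress}
 \E_U\ip{\psi(U)}{Q(U)\psi(U)}\le|\cY|^3\eta\,\|\psi\|_{L^2}^2
 \qquad\text{for all }\psi\in\cP\otimes\cH .
\end{equation}

Expand $\psi$ in matrix coefficients:
\[
 \psi(U)=\sum_{\nu\in\cY}\sqrt{\dim\nu}\,
   \sum_i\big((\pi_\nu(U)e_i)^*\otimes I\big)\Psi_\nu e_i .
\]
Here $\Psi_\nu:V_\nu\to V_\nu\otimes\cH$ is linear, and the inner sum is the same
for every orthonormal basis $(e_i)$ of $V_\nu$. Schur orthogonality gives
$\|\psi\|_{L^2}^2=\sum_\nu\|\Psi_\nu\|_F^2$.

Fix $u$ and decompose $V_\nu$ under the stabilizer of $u$. Let $P^u_{\nu\mu}$ be
the projection onto the summand labeled $\mu$. Restricting the inner sum to a
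basis of this summand defines a function $\psi^u_{\nu\mu}$, and
$\psi=\sum_{\nu,\mu}\psi^u_{\nu\mu}$. Conditioned on $Uu=v$, we have $U=U_vH$,
where $U_v$ is fixed and $H$ is Haar in the stabilizer. Schur orthogonality for
the stabilizer, followed by Bessel's inequality, gives
\begin{align*}
 \E_H\|\tilde T_u(v)^{1/2}\psi^u_{\nu\mu}(U_vH)\|^2
 &=\frac{\dim\nu}{\dim\mu}\sum_{i,i'}
   \big\|\big((\pi_\nu(U_v)e_{i'})^*\otimes\tilde T_u(v)^{1/2}\big)
   \Psi_\nu e_i\big\|^2\\
 &\le\frac{\dim\nu}{\dim\mu}\sum_i
   \big\|\big(I\otimes\tilde T_u(v)^{1/2}\big)\Psi_\nu e_i\big\|^2,
\end{align*}
where $i$ and $i'$ index the basis of the summand. The average of the last
expression over $v$ is at most
$\eta\frac{\dim\nu}{\dim\mu}\|\Psi_\nu P^u_{\nu\mu}\|_F^2$.

Now average over $u$. The operator $\E_uP^u_{\nu\mu}$ commutes with $\pi_\nu$, so
it equals $\frac{\dim\mu}{\dim\nu}I$. The dimensions cancel, and
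\[
 \E_u\E_U\|\tilde T_u(Uu)^{1/2}\psi^u_{\nu\mu}(U)\|^2\le\eta\|\Psi_\nu\|_F^2 .
\]
Every $\mu$ that occurs lies in $\cY$. By the triangle inequality, the square
root of the left side of \eqref{eq:compress} is at most
$\sqrt\eta\,|\cY|\sum_\nu\|\Psi_\nu\|_F\le\sqrt\eta\,|\cY|^{3/2}\|\psi\|_{L^2}$.
This proves the claim.

Let $\phi\in\cH$ be a unit vector, viewed as a constant function of $U$. For
$i\le t$, the function $Q(U)^i\phi$ is an average of polynomials of degree at
most $ik$ in $Uu_1,\dots,Uu_i$. By Fact~2 it lies in $\cP\otimes\cH$. If $\Pi$
projects onto that space, \eqref{eq:compress} therefore gives
\[
 \E\ip\phi{Q(U)^t\phi}=\ip\phi{(\Pi Q\Pi)^t\phi}_{L^2}\le(|\cY|^3\eta)^t .
\]
Finally, by Jensen's inequality,
\[
 \big(\E\tr(\rho_UQ(U))\big)^t\le\E\tr(\rho_UQ(U)^t)
 \le4^C\,\E\tr(\tau Q(U)^t)\le(\Lambda\eta)^t.\qedhere
\]
\end{proof}

Now consider a protocol as in Lemma~\ref{lem:chain}. Fix the shared randomness
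and round $\hat z$ to a fine finite net of the unit ball. The unitaries and the
measurement of a machine then form a measurable map from its inputs to a compact
subset of a Euclidean space. Such a map can be approximated in $L^1$ by one that
is constant on products of cells of a finite partition of $\Orth(N)$. These
changes affect the expectation in Lemma~\ref{lem:chain} by an arbitrarily small
amount. So we may assume that the protocol sees only the cell $S_r$ containing
$U_r$, and that all cells have positive measure.

For the analysis, draw $z_r$ with density $M(U_rz_{r-1},\cdot)$ for
$r=1,\dots,K$. Since $U_r$ is Haar, $z_1,\dots,z_K$ are independent and uniform.
Give machine $j_r$ an input register in the state
$\sum_s\sqrt{\Pr[S_r=s]}\,|s\rangle$, and let its operations be controlled by its
input registers, which are never sent. Let $\psi^i$ be the resulting pure state
of all registers after $i$ rounds. Let $D_r$ be the diagonal operator on the
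$r$-th input register with entries
\[
 D_r(s)=\E[M(U_rz_{r-1},z_r)\mid S_r=s]^{1/2},
\]
where the expectation is over $U_r$ alone. It commutes with the operations of
the protocol, and $\E_{z_r}D_r^2=I$. Put
\[
 \psi^i_r=D_r\cdots D_1\psi^i .
\]
By Bayes' rule, this unit vector describes the protocol run on inputs
conditioned on $z_1,\dots,z_r$.

An \emph{$\eta$-test at step $r$} is a measurable family of operators
$0\preceq T_{z_1,\dots,z_r}\preceq I$ with $\E_{z_r}T\preceq\eta I$ for all
$z_1,\dots,z_{r-1}$. It must act only on the registers held after $r-1$ rounds
by machines other than $j_r$. Define
\[
 a_r(\eta)=\sup_T\ \E\ip{\psi_r^{r-1}}{T\psi_r^{r-1}},
\]
with the supremum over these tests. Before any communication, the state of the
other machines does not depend on $z_1$. Hence $a_1(\eta)\le\eta$.

If $a_r(\eta)$ is small, conditioning on $z_r$ can be imitated by an operator of
controlled norm at machine $j_r$.

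\begin{lemma}\label{lem:steer}
For $\eta,\delta\in(0,1)$ there is a measurable family of operators
$\Theta=\Theta_{z_1,\dots,z_r}$, acting on the registers held by $j_r$ after
$r-1$ rounds, such that
\[
 \|\Theta\|^2\le\frac1{\eta\delta},\qquad
 \|\psi_r^{r-1}-\Theta\psi_{r-1}^{r-1}\|_{L^2}
 \le\sqrt{a_r(\eta)}+\sqrt{2\delta}.
\]
\end{lemma}

\begin{proof}
Write $h=(z_1,\dots,z_{r-1})$ and $z=z_r$. Regard $\psi_r^{r-1}$ and
$\psi_{r-1}^{r-1}$ as matrices $Y_{hz}$ and $Y_h$, with columns indexed by the
registers of $j_r$ and rows by the rest. The reduced states
$\rho_{hz}=Y_{hz}Y_{hz}^*$ and $\rho_h=Y_hY_h^*$ satisfy $\E_z\rho_{hz}=\rho_h$.

Consider the payoff $\E\tr[T_{hz}(\rho_{hz}-\tau_h/\eta)]$, where $\tau_h$ ranges
over measurable families of density matrices and $T_{hz}$ over measurable
families with $0\preceq T_{hz}\preceq I$. Both sets are convex and weakly compact
in $L^2$, and the payoff is affine and weakly continuous in each variable. So the
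minimum over $\tau$ and the maximum over $T$ can be exchanged \cite{Sion}. For
fixed $T$ the minimum is
\[
 \E_h\big[\E_z\tr(T_{hz}\rho_{hz})-\|\E_zT_{hz}\|/\eta\big].
\]
The bracket is negative when $\|\E_zT_{hz}\|>\eta$, and setting $T_{hz}=0$ for
those $h$ gives an $\eta$-test. The minimum is thus at most $a_r(\eta)$. It
follows that for some $\tau_h$, the positive part
$\Delta=(\rho_{hz}-\tau_h/\eta)_+$ satisfies $\E\tr\Delta\le a_r(\eta)$.

Let $W=\tau_h/\eta+\Delta\succeq\rho_{hz}$. Then $Y_{hz}=Y'+Y''$, where
$Y'=(\tau_h/\eta)W^{-1}Y_{hz}$ and $Y''=\Delta W^{-1}Y_{hz}$. Since
$PW^{-1}P\preceq P$ whenever $0\preceq P\preceq W$, we have
\[
 Y'Y'^*\preceq\tau_h/\eta,\qquad Y''Y''^*\preceq\Delta .
\]
Next let $J=\rho_h^{1/2}(\rho_h+\delta\tau_h)^{-1/2}$. This is a contraction, and
$J\tau_hJ^*\preceq\rho_h/\delta$. We have
$0\preceq(I-J)^*(I-J)\preceq2I-J-J^*$, so
\[
 \E_z\|(I-J)Y_{hz}\|_F^2\le\tr[(\rho_h+\delta\tau_h)(2I-J-J^*)]
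 =2+2\delta-2\tr[\rho_h^{1/2}(\rho_h+\delta\tau_h)^{1/2}]\le2\delta .
\]
The last step uses operator monotonicity of the square root.

Finally, $(JY')(JY')^*\preceq Y_hY_h^*/(\eta\delta)$. Hence $JY'=Y_h\Theta^T$
with $\Theta^T=Y_h^{-1}JY'$, and $\|\Theta\|^2\le1/(\eta\delta)$. The matrix
$Y_h\Theta^T$ represents $\Theta\psi_{r-1}^{r-1}$. The error bound follows from
$Y_{hz}-JY'=(I-J)Y_{hz}+JY''$.
\end{proof}

\begin{lemma}\label{lem:step}
For $1\le r<K$ and $\eta,\delta\in(0,1)$,
\[
 \sqrt{a_{r+1}(\eta\delta^2/\Lambda)}\le\sqrt{a_r(\eta)}+3\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Take $\Theta$ from Lemma~\ref{lem:steer} and conjugate it by the unitary that
$j_r$ applies in round $r$. Keeping the same name, we obtain
$\|\psi_r^r-\Theta\psi_{r-1}^r\|_{L^2}\le\sqrt{a_r(\eta)}+\sqrt{2\delta}$.

Let $T$ be an $(\eta\delta^2/\Lambda)$-test at step $r+1$. Let $\cB$ consist of
all registers except those that $j_{r+1}$ holds both before and after round $r$.
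Then $T$ acts on $\cB$, and so does $\Theta$, because $j_r\ne j_{r+1}$. The
operator $D_{r+1}$ acts outside $\cB$. Using $T\preceq I$ and
$\E_{z_{r+1}}D_{r+1}^2=I$, we get
\begin{equation}\label{eq:tri}
 \|T^{1/2}\psi_{r+1}^r\|_{L^2}\le\sqrt{a_r(\eta)}+\sqrt{2\delta}
 +\|T^{1/2}\Theta D_{r+1}\psi_{r-1}^r\|_{L^2}.
\end{equation}

Fix $z_1,\dots,z_{r-1}$. The vector $\psi_{r-1}^r$ depends on neither $z_r$ nor
$z_{r+1}$, and in it $S_{r+1}$ has its prior law. Let $\rho_s$ be its reduced
state on $\cB$ given $S_{r+1}=s$. We claim that $\rho_s\preceq4^C\tau$ for a
density matrix $\tau$ independent of $s$.

To see this, follow the state outside machine $j_{r+1}$ through the protocol,
leaving undelivered the round-$r$ messages addressed to $j_{r+1}$. Initially
this state does not depend on $s$. The unitaries of $j_{r+1}$ do not change it.
The unitaries of other machines, and the removal of qubits sent to $j_{r+1}$, are
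channels independent of $s$, so they preserve domination by a multiple of a
fixed state. By Fact~3, each qubit sent by $j_{r+1}$ increases the multiple by a
factor of at most $4$. This proves the claim.

Write $u=z_r$ and $z=z_{r+1}$, and let $S(U)$ be the cell of $U$. For our fixed
$z_1,\dots,z_{r-1}$, the mean square of the last vector in \eqref{eq:tri} is
\[
 \E_U\E_u\E_z\big[M(Uu,z)\tr(\rho_{S(U)}\Theta_u^*T_{u,z}\Theta_u)\big].
\]
Since $\E_z\Theta_u^*T_{u,z}\Theta_u\preceq(\delta/\Lambda)I$,
Lemma~\ref{lem:test} bounds this by $\delta$. Now use $\sqrt2+1\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\delta=\gamma/(18eK^2)$ and $\eta=(\delta^2/\Lambda)^K$. Starting from
$a_1(\delta^2/\Lambda)\le\delta$, Lemma~\ref{lem:step} gives
$a_K(\eta)\le9K^2\delta=\gamma/(2e)$.

Put $s=\sqrt{2\log(2/\eta)/N}$. Consider the test that performs the final
measurement of $j_{K+1}$ and accepts if $|\ip{\hat z}{z_K}|>s$. By Fact~1 it is
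an $\eta$-test at step $K$. Therefore $\E|\ip{\hat z}{z_K}|\le s+\gamma/(2e)$.
Given the rotations, $z_K$ is independent of $\hat z$. By \eqref{eq:mean}, its
conditional mean is $U_K\cdots U_1z_0$ multiplied by $(k/(k+N-1))^K\ge1/e$.
Jensen's inequality yields
\[
 \E|\ip{\hat z}{U_K\cdots U_1z_0}|\le es+\gamma/2 .
\]

It remains to choose $t$. Take $t=\lceil\sqrt{c_0}\,B/\ell\rceil$. As
$B\ge\ell/c_0$, we have $t\le2\sqrt{c_0}\,B/\ell$, which is at most $(N-2)/2$
for small $c_0$. With absolute implied constants,
\[
 \frac Ct\le\sqrt{c_0}\,B,\qquad
 \log\frac{15k}t\le\log\frac{15K^2\ell}{\sqrt{c_0}\,\gamma^2}
   =O\Big(\ell\log\frac1{c_0}\Big),\qquad
 \log\frac2{\delta^2}=O(\ell)=O(c_0B).
\]
Hence $s^2=O(\sqrt{c_0}\log(1/c_0))\,KB/N=O(\sqrt{c_0}\log(1/c_0))\,\gamma^2$.
For small enough $c_0$ this gives $es\le\gamma/2$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Draw the rotations in
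\eqref{eq:hard} independently from Haar measure. Let $j_r$ be the group owning
$w_{r-1}$, and let $\hat z=\hat w_K/\|\hat w_K\|$, with $\hat z=0$ if
$\hat w_K=0$. For small $c$, \eqref{eq:budget} implies the hypotheses of
Lemma~\ref{lem:chain} with $\gamma=1/20$. By Markov's inequality,
$|\ip{\hat z}{U_K\cdots U_1z_0}|\le1/2$ with probability at least $9/10$. The
same is therefore true for some fixed choice of the rotations.

On that event, \eqref{eq:opt} gives $\|\hat w_K-w_K^*\|^2\ge\frac34q^{2K+2}$.
Also $\omega(1-q)+\lambda=\lambda/(1-q)$ and $\|w^*\|^2\le q^2/(1-q)$. Expanding
the quadratic \eqref{eq:hard} about $w^*$ and dropping nonnegative terms,
\[
 f(\hat w)-f(w^*)\ge\frac{\omega(1-q)+\lambda}2\|\hat w_K-w_K^*\|^2
 \ge\frac38\cdot\frac{\lambda q^{2K+2}}{1-q}\ge\frac38\lambda q^{2K}\|w^*\|^2 .
\]
The norm $\|w^*\|$ does not depend on the rotations, so scaling $y$ at the outset
gives it any prescribed value. The bound on $R$ follows from
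$\log(1/q)\le2/(\sqrt\kappa-1)$.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}
We expand vectors in sums over paths through the data matrix.
Lemma~\ref{lem:chain} will show that an $R$-round protocol cannot correlate with
paths that change machines more than $R$ times. Minimizing over the remaining
paths is an explicit problem on a tree.

View the rows and columns of $X$ as the two sides of a complete bipartite graph,
with the entries as edge weights. For a word $\sigma=\sigma_1\cdots\sigma_k$ over
$[m]$, let $\ch(\sigma)$ count the indices $i$ with $\sigma_i\ne\sigma_{i+1}$. A
\emph{$\sigma$-path} has distinct vertices, starts at a row, and visits exactly
$k$ columns, which lie in $\cS_{\sigma_1},\dots,\cS_{\sigma_k}$ in that order.
Its weight $X_P$ is the product of its edge weights and the coordinate of $b$ at
its first vertex. Define $u_\sigma\in\R^n$ and $v_\sigma\in\R^d$ by letting the
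coordinate at a row, respectively a column, be the total weight of the
$\sigma$-paths ending there. In particular $u_\emptyset=b$, $v_\emptyset=0$, and
$v_{\sigma j}$ is supported on $\cS_j$.

\begin{lemma}\label{lem:orth}
If $\ch(\sigma)>R$ and $C=o(nd)$, then
$|\ip{\hat w}{v_\sigma}|\le o_P(1)\|\hat w\|$.
\end{lemma}

\begin{proof}
We first relate i.i.d.\ matrices to rotations. Let $\Xi$ be an $N\times N$ matrix
of independent copies of $\xi$. We claim that for each $\varepsilon\in(0,1)$
there is a constant $\Gamma$ such that, for large $N$, $\Xi$ can be coupled with
a Haar matrix $U$ so that
\begin{equation}\label{eq:couple}
 \big\|\big(\Xi/\sqrt N-\Gamma\,\E[U\mid\Xi]\big)v\big\|_{L^2}
 \le\varepsilon\|v\|\qquad\text{for every fixed }v .
\end{equation}
Truncate and center $\xi$ to get $\xi'$, bounded by a constant $H$, with
$\|\xi-\xi'\|_{L^2}\le\varepsilon/2$. Let $\Xi'$ be the corresponding matrix.
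For each entry, independently draw a sign with conditional mean $\xi'/H$, and
multiply it by the absolute value of a fresh standard Gaussian. This produces a
standard Gaussian matrix $G$ with $\E[G\mid\Xi]=\sqrt{2/\pi}\,\Xi'/H$.

Obtain $U$ from $G$ by replacing each singular value $s$ by an independent random
sign. The sign has mean $s/(3\sqrt N)$ if $\|G\|\le3\sqrt N$, and mean zero
otherwise. The law of $U$ is left invariant, hence Haar, and
$\E[U\mid G,\Xi]=G\,1_{\|G\|\le3\sqrt N}/(3\sqrt N)$. By Fact~1,
$\E[\|G\|^21_{\|G\|>3\sqrt N}]\to0$. So \eqref{eq:couple} holds with
$\Gamma=3H\sqrt{\pi/2}$.

Let $k=|\sigma|$ and $N=\lfloor\min\{n,d_1,\dots,d_m\}/k\rfloor$. Choose
uniformly a sequence of disjoint $N$-element sets $I_0,\dots,I_{2k-1}$, where the
even-indexed sets consist of rows and $I_{2i-1}\subseteq\cS_{\sigma_i}$. Every
$\sigma$-path ending at a column lies in $I_0\times\dots\times I_{2k-1}$ with the
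same probability $p$, and $p$ is bounded away from zero. Thus
\[
 v_\sigma=p^{-1}\E_IV_I,\qquad V_I=Z_{2k-1}\cdots Z_1b_{I_0},
\]
where $Z_i$ is the block of $X$ or $X^T$ from $I_{i-1}$ to $I_i$, and $V_I$ is
extended by zeros. Let $\hat z$ be the output of machine $\sigma_k$, normalized
to unit length if it is nonzero. It suffices to show that
$\E|\ip{\hat z}{V_I}|\to0$ uniformly in $I$.

Fix $I$. The blocks $Z_i$ are independent, and $\|Z_iv\|_{L^2}\le\|v\|$ for
fixed $v$. With $K=R+1$, the word $\sigma$ has at least $K+1$ maximal constant
runs. Let $j_1,\dots,j_{K+1}=\sigma_k$ be the letters of the last $K+1$ runs, and
select one block from each of the first $K$ of them. The $r$-th selected block
is $\Xi_r/\sqrt n$ for a matrix $\Xi_r$ held by $j_r$. Couple these matrices
independently with $U_1,\dots,U_K$, and replace the selected blocks in $V_I$ by
$\sqrt{N/n}\,\Gamma\,\E[U_r\mid\Xi_r]$. By \eqref{eq:couple}, independence and
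telescoping, the result $V_I'$ satisfies $\|V_I-V_I'\|_{L^2}\le2^K\varepsilon$.

With probability tending to one, all unselected blocks have norm at most
$2+\sqrt\alpha$. By Cauchy--Schwarz, the complementary event contributes $o(1)$
to $\E|\ip{\hat z}{V_I'}|$. Condition on all entries outside the selected
blocks, and assume this norm bound. Given the data, the $U_r$ are independent of
one another and of $\hat z$. By multilinearity and Jensen's inequality,
\[
 \E|\ip{\hat z}{V_I'}|\le\Gamma^K(2+\sqrt\alpha)^{2k}\,
 \E|\ip{\hat z_{I_{2k-1}}}{B_KU_K\cdots B_1U_1z_0}|
\]
for some fixed contractions $B_r$ and a fixed unit vector $z_0$.

A contraction is a convex combination of orthogonal matrices. By convexity it is
enough to bound the last expectation for orthogonal $B_r$, and then $B_rU_r$ is
Haar. Given this matrix, machine $j_r$ can recover $U_r$, sample $\Xi_r$ from its
conditional law, and run the protocol. Lemma~\ref{lem:chain} therefore applies.
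Since $C=o(N^2)$, the expectation tends to zero uniformly. Letting
$\varepsilon\to0$ completes the proof.
\end{proof}

Next we describe the limit of the path sums. Take two real Hilbert spaces, one
with an orthogonal basis $\bu_\sigma$ indexed by all words and one with an
orthogonal basis $\bv_\sigma$ indexed by nonempty words. Let
$\|\bu_\sigma\|^2=\|\bv_\sigma\|^2=\beta_\sigma:=\prod_i\beta_{\sigma_i}$ for
these basis vectors, and put $\bv_\emptyset=0$. The formulas
\begin{equation}\label{eq:tree}
 \bX\bv_{\sigma j}=\bu_{\sigma j}+\beta_j\bu_\sigma,\qquad
 \bX^*\bu_\sigma=\bv_\sigma+\sum_j\bv_{\sigma j}
\end{equation}
define an operator of norm at most $1+\sqrt\alpha$ and its adjoint. Let $\bX_j$
be the restriction of $\bX$ to the closed span of the words ending in $j$.

\begin{lemma}\label{lem:paths}
The identities \eqref{eq:tree} hold for $X,u_\sigma,v_\sigma$ up to $o_P(1)$.
Inner products between the path sums converge in probability to those between
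the corresponding basis vectors.
\end{lemma}

\begin{proof}
Distinct multilinear monomials in the entries are orthogonal. A given edge set
comes from $O(1)$ paths, and $\sum_P\E X_P^2=O(1)$ over paths of a fixed length.
So the path sums are bounded in $L^2$.

Multiplication by $X$ or $X^T$ appends an edge leading to some vertex $i$. If
$i$ is new, we obtain the longer paths in \eqref{eq:tree}. If $i$ is on the path
but is not the penultimate vertex, we obtain a multilinear monomial with one more
edge and no more vertices. Each such monomial arises $O(1)$ times, so these terms
have total second moment $O(1/n)$.

If $i$ is the penultimate vertex, the contribution is $\sum_PX_P(\beta+Y_P)$.
Here $P$ ranges over the shortened paths, which end at $i$. The number $\beta$ is
$\beta_j$ for the first identity and $1$ for the second. The quantity
$\beta+Y_P$ is the sum of the squared weights of the edges from $i$ to admissible
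last vertices outside $P$. Thus $Y_P$ is independent of $X_P$, and
$\E Y_P^2=o(1)$ uniformly, by the fourth moment assumption. The terms
$\beta X_P$ give the shorter paths in \eqref{eq:tree}.

It remains to bound the terms $X_PY_P$. Their second moments sum to $o(1)$. Two
of them with the same endpoint $i$ are orthogonal unless their paths have the same
edges away from $i$. Except for one-edge paths, this leaves $O(1)$ partners for
each $P$. For one-edge paths starting at distinct rows $l$ and $l'$, the cross
moment is $b(l)b(l')(\E\xi^3)^2n^{-3}$, and its sum over $l,l',i$ is $O(1/n)$.
This proves the identities.

For the inner products, use induction on the number of edges in the first
vector. We have $\|b\|=1$, and orthogonality of monomials gives
$\E\ip b{u_\sigma}^2=O(1/n)$ for $\sigma\ne\emptyset$. Up to $o_P(1)$, the
identities express any longer path sum as $X_j$ or $X_j^T$ applied to a shorter
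one, minus a multiple of a still shorter one. Move the matrix to the other side
of the inner product and apply the identities again. The same reduction holds
exactly for the basis vectors, so the limits agree.
\end{proof}

Say that a sequence of random vectors \emph{tracks} a vector of one of the two
Hilbert spaces if the following holds for each $\varepsilon>0$. Some finite
combination of basis vectors is within $\varepsilon$ of the Hilbert space vector,
and the same combination of path sums is within $\varepsilon$ of the random
vector with probability tending to one.

By Lemma~\ref{lem:paths} and Fact~1, inner products of tracking vectors
converge. Tracking is preserved by linear combinations, by $o_P(1)$ errors, and
by $X_j$ and $X_j^T$. It is also preserved by $(X_j^TX_j+sI)^{-1}$ and
$(X^TX+sI)^{-1}$ for $s>0$, by uniform polynomial approximation on a bounded
interval. In particular $w^*$ tracks the minimizer of
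\[
 F(\bw)=\tfrac12\|\bX\bw-\bu_\emptyset\|^2+\tfrac\lambda2\|\bw\|^2 .
\]

\begin{lemma}\label{lem:solve}
The output $w^R$ tracks a vector $\bw^R$ supported on words with
$\ch(\sigma)\le R$, and $\nabla F(\bw^R)$ is supported on words with
$\ch(\sigma)>R$. Moreover, $F(\bw^R)-\min F=E_R$.
\end{lemma}

\begin{proof}
For $\sigma$ ending in $j$, let $x_\sigma=x_{j,R-\ch(\sigma)}$ if
$\ch(\sigma)\le R$, and $x_\sigma=0$ otherwise. For every word put
$s_\sigma=\sum_j\beta_jx_{\sigma j}$, and define
\[
 p_\emptyset=\frac1{1+s_\emptyset},\qquad
 c_{\sigma j}=x_{\sigma j}p_\sigma,\qquad
 p_{\sigma j}=-\frac{c_{\sigma j}}{1+s_{\sigma j}} .
\]
Write $\sigma^-$ for $\sigma$ without its last letter. If $\sigma$ ends in $j$
and $\ch(\sigma)=r\le R$, then $1+s_\sigma=g_{j,R-r}+\beta_jx_{j,R-r}$.
Multiplying the middle equation of \eqref{eq:rec} by $p_{\sigma^-}$ gives
\begin{equation}\label{eq:stat}
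 \lambda c_\sigma=p_\sigma+p_{\sigma^-}\qquad
 (\sigma\ne\emptyset,\ \ch(\sigma)\le R).
\end{equation}
Hence the nonnegative numbers $e_\sigma=\beta_\sigma c_\sigma p_{\sigma^-}$
satisfy
\[
 e_\sigma=\beta_\sigma(\lambda c_\sigma^2+p_\sigma^2)+\sum_je_{\sigma j}.
\]
This also holds when $\ch(\sigma)>R$, where all terms vanish. Summing level by
level shows that $\bw^R=\sum c_\sigma\bv_\sigma$ and
$\mathbf p=\sum p_\sigma\bu_\sigma$ have finite norm.

Comparing coefficients in \eqref{eq:tree} gives
$\bu_\emptyset-\bX\bw^R=\mathbf p$. The coefficient of $\bv_\sigma$ in
$\nabla F(\bw^R)$ is therefore $\lambda c_\sigma-p_\sigma-p_{\sigma^-}$, which
vanishes for $\ch(\sigma)\le R$. Consequently
\[
 2F(\bw^R)=\ip{\mathbf p}{\bu_\emptyset}+\ip{\bw^R}{\nabla F(\bw^R)}
 =p_\emptyset=\frac1{1+\sum_j\beta_jx_{j,R}} .
\]
The same construction with $x_\sigma=x_\infty$ for all nonempty $\sigma$ gives a
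point with zero gradient. Thus $2\min F=1/(1+\alpha x_\infty)$.

Finally we identify the algorithm. Let $\bw_{j,r}=\sum c_\sigma\bv_\sigma$ and
$\mathbf o_{j,r}=\sum p_\sigma\bu_\sigma$, with both sums over the words that end
in $j$ and have $r$ changes. Put $\mathbf h_{j,0}=p_\emptyset\bu_\emptyset$ and
$\mathbf h_{j,r}=\sum_{i\ne j}\mathbf o_{i,r-1}$ for $r\ge1$. As $\sigma$ ranges
over those words, $\sum p_{\sigma^-}\bu_{\sigma^-}=\mathbf h_{j,r}+\mathbf o_{j,r}$.
With $x=x_{j,R-r}$ and $g=g_{j,R-r}$, equations \eqref{eq:tree} and
\eqref{eq:stat} give
\begin{align*}
 \bX_j\bw_{j,r}&=-(g+\beta_jx)\mathbf o_{j,r}
   +\beta_jx(\mathbf h_{j,r}+\mathbf o_{j,r})
   =\beta_jx\,\mathbf h_{j,r}-g\,\mathbf o_{j,r},\\
 \lambda\bw_{j,r}&=\bX_j^*(\mathbf h_{j,r}+\mathbf o_{j,r}).
\end{align*}
Solving this pair gives exactly \eqref{eq:alg}. Rounding adds $o_P(1)$ to each
message. By induction on $r$, the vector $w_{j,r}$ tracks $\bw_{j,r}$, so $w^R$
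tracks $\bw^R$.
\end{proof}

Lemma~\ref{lem:solve} proves the first assertion of Theorem~\ref{thm:iid}. It
also shows that $\nabla f(w^R)$ tracks a vector supported on words with more than
$R$ changes. Hence $\ip{\nabla f(w^R)}{w^R}=o_P(1)$. Approximating that vector by
finite combinations and applying Lemma~\ref{lem:orth} gives
$|\ip{\nabla f(w^R)}{\hat w}|\le o_P(1)\|\hat w\|$. By strong convexity,
\begin{align*}
 f(\hat w)&\ge f(w^R)-o_P(1)\,(1+\|\hat w-w^R\|)+\frac\lambda2\|\hat w-w^R\|^2\\
 &\ge f(w^R)+\frac\lambda4\|\hat w-w^R\|^2-o_P(1),
\end{align*}
which is the second assertion.\qed

\subsection{Proof of Corollary~\ref{cor:iid}}
By symmetry $x_{j,r}=x_r$ does not depend on $j$, and \eqref{eq:rec} becomes
\[
 x_r=\Phi\Big(\frac{x_r+(m-1)x_{r-1}}m\Big),\qquad
 \Phi(s)=\frac{1+s}{1+\lambda(1+s)} .
\]
The function $\Phi$ is increasing and concave. Direct calculation gives
$\lambda=(1-q)^2/q$, $x_\infty=q/(1-q)$ and $\Phi'(x_\infty)=q^2$. By
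\eqref{eq:rec}, the map $x_{r-1}\mapsto x_r$ is continuous and increasing, and
its only fixed point is $x_\infty$. Hence $x_r$ increases to $x_\infty$.

Put $\delta_r=x_\infty-x_r>0$. The mean value theorem gives
\[
 \delta_r=\Phi'(\zeta_r)\,\frac{\delta_r+(m-1)\delta_{r-1}}m,
 \qquad\zeta_r\le x_\infty,\quad\zeta_r\to x_\infty .
\]
So $\delta_r\ge\theta_m\delta_{r-1}$ and $\delta_r/\delta_{r-1}\to\theta_m$.
Since $E_R=\delta_R/(2(1+x_R)(1+x_\infty))$ and $\delta_{-1}=x_\infty$, we obtain
the stated limit and the bound $E_R\ge\frac12q(1-q)\theta_m^{R+1}$.

By the proof of Lemma~\ref{lem:solve}, the minimizer of $F$ has coefficients
$|c_\sigma|=q^{|\sigma|}$, so its squared norm is $q^2/(1-q^2)$. The lower bound
follows from $\lambda q^2/(1-q^2)=q(1-q)/(1+q)\le q(1-q)$. Lastly,
$q^2>\theta_m\ge q^2/(2-q^2)\ge q^4$.\qed

\section{Conclusion}
The accelerated round bound for feature-partitioned optimization holds without a
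span rule, even when the machines share entanglement and exchange a quadratic
number of qubits within \eqref{eq:budget}. On i.i.d.\ data, the optimal limiting
error for each number of rounds is explicit, and local ridge solves with one
classical ReduceAll per round attain it.

Some questions remain. We do not claim that the factor $K^4\log 2K$ in
\eqref{eq:budget} is optimal. Theorem~\ref{thm:iid} treats a fixed number of
rounds and the squared loss. Our results also leave open how many qubits are
needed in total when the number of rounds is unrestricted.

\end{document}
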